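\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Asymptotic Cutoff for Zero-Error\\ Adaptive Group Testing Is One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-error adaptive group testing with $k$ defectives among $n$ items. Hu, Hwang and Wang conjectured that individual testing is optimal whenever $k\ge n/3$. We prove the asymptotic form of this conjecture: for each $\epsilon>0$ and all sufficiently large $n$, exactly $n-1$ tests are required if $(1/3+\epsilon)n\le k<n$, while $n-o(n)$ tests are required if $k\sim n/3$. The constant $1/3$ is best possible.
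\end{abstract}

\section{Introduction}

In group testing we have $n$ items, of which $k$ are defective, and we must find the defectives using pooled tests. A test is positive if its pool contains a defective, and is negative otherwise. The problem goes back to Dorfman's scheme for screening blood samples \cite{dorfman}; see \cite{survey} for a survey.

We study \emph{adaptive} testing, where each pool may depend on earlier results, in the \emph{linear regime}, where $k/n\to p\in(0,1)$. Testing the items one at a time is always possible, so the first thing to decide is for which $p$ pooling helps at all. This depends on the model:
\begin{itemize}
\item \emph{Probabilistic testing:} Items are defective independently, and we count the average number of tests. Ungar \cite{ungar} showed that the cutoff is $p=(3-\sqrt5)/2\approx0.382$.
\item \emph{Combinatorial zero-error testing:} Any $k$ items may be defective, and we count the worst-case number of tests. In 1981, Hu, Hwang and Wang \cite{HHW} showed that pooling helps when $n>3k$, and conjectured that it does not when $n\le3k$.
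\end{itemize}

The conjecture was proved for $n\le5k/2$ in \cite{HHW}, for $n\le21k/8$ by Du and Hwang \cite{DH}, and for $n\le43k/16$ and $k\ge193$ by Leu, Lin and Weng \cite{LLW}. For large $k$, Riccio and Colbourn \cite{RC} reached every ratio $n/k$ below $\log_{3/2}3\approx2.709$, that is, every $p>0.369$. This is the best published bound we know of (see also \cite{ST}). Fischer, Klasner and Wegener \cite{FKW} proved the conjecture for algorithms whose pools have at most two items.

Aldridge \cite{aldridge} set out to come close to the optimal number of tests throughout the linear regime, and achieved zero-error rates above $0.9$ bits per test for all $p\le1/2$. His algorithm reverts to individual testing at $p=1/3$, so whether it is optimal from there on depends on the conjecture.

Our results place no restriction on the algorithm:
\begin{itemize}
\item For every $p>1/3$ and all large $n$, not even one test can be saved over individual testing. At $p=1/3$, only $o(n)$ tests can be saved. (Theorem \ref{main})
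\item Together with known algorithms, this shows that the best zero-error rate achievable for all $p\le1/2$ is $H(1/3)\approx0.918$ bits per test. (Corollary \ref{cor})
\end{itemize}
We do not settle the finite form of the conjecture, such as the case $n=3k$.

The proof is an adversary argument. A defective normally accounts for two positive tests, so the counting bound can be strengthened by charging differently for the two answers. (Bounds in terms of the number of positive answers are studied in \cite{debonis}.) The difficulty is that the adversary must also spend its $k$ defectives at just the right speed. We do this with a one-parameter family of weighted counts, in which the parameter sets the value of an unspent defective. At one end the family gives the counting bound, and at the other end unspent defectives are worth nothing. Convexity in the parameter allows the adversary to keep the whole family large at once.

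\section{Definitions and main results}

Write $M(k,n)$ for the least worst-case number of adaptive tests that identifies exactly $k$ defectives among $n$ items. Individual testing gives $M(k,n)\le n-1$. Following \cite{aldridge}, an \emph{aspect ratio} $A$ is zero-error achievable at $p$ if $\limsup M(k,n)/n\le A$ whenever $k/n\to p$. The corresponding \emph{rate} is $H(p)/A$, where $H$ is the binary entropy in bits.

\begin{theorem}\label{main}
For every $\epsilon>0$ and all sufficiently large $n$,
\[ M(k,n)=n-1\qquad\text{if }(\tfrac13+\epsilon)n\le k<n. \]
If $k/n\to1/3$, then $M(k,n)=n-o(n)$.
\end{theorem}

\begin{corollary}\label{cor}
An aspect ratio below $1$ is zero-error achievable at $p\in(0,1)$ if and only if $p<1/3$. The largest rate that is zero-error achievable at every $p\le1/2$ is $H(1/3)$.
\end{corollary}

\begin{IEEEproof}
Testing in pairs achieves $A=1/2+3p/2$ \cite{FKW,aldridge}. With Theorem \ref{main}, this gives the first claim, and shows that the optimal rate is $H(p)$ for $p\ge1/3$. The rate $H(p)/(1/2+3p/2)$ is quasiconcave, so on $[1/4,1/3]$ it is at least the smaller of its end values, which is $H(1/3)$. Allemann \cite{allemann} showed that $M(k,n)\le\log_2\binom nk+0.255k+O(\log n)$ for $n\ge2k$, which gives a rate above $0.92$ for $p\le1/4$.
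\end{IEEEproof}

\smallskip

We record positive tests as the edges of a hypergraph $G$, with repeated edges allowed. Throughout, $U$ is the number of vertices and $m$ the number of edges. A \emph{cover} is a set of vertices meeting every edge. Let $V(G,k)$ be the least worst-case number of tests that identifies the defective set, given that it is a cover of size \emph{at most} $k$. We write $E_U$ for the edgeless hypergraph on $U$ vertices, $\sqcup$ for disjoint union, and $G+S$ for $G$ with the edge $S$ added. Most of the paper is devoted to the following result.

\begin{proposition}\label{prop}
Fix $0<\epsilon<1/7$, and put $\Delta=\lceil30/\epsilon\rceil$ and $L=30(\Delta+1)$. Then, for all sufficiently large $n$,
\[ V\big(E_n,\lceil n/3\rceil+L\big)>n-7\epsilon n. \]
\end{proposition}

Until Section \ref{sec:finish}, all edges have between $2$ and $30$ vertices, and all degrees are at most $\Delta$. Asymptotic notation refers to $n\to\infty$ with $\epsilon$ fixed, and is uniform in everything else.

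\section{The adversary's moves}

We often use the fact that $V$ cannot increase if the status of a vertex is revealed or an edge is replaced by a subset of itself. We also need two relabelling arguments, of the kind used in \cite{ungar,HHW}.

\begin{lemma}\label{leaf}
Suppose the only edge containing $y$ is $\{y,v\}$, and let $G'$ be $G$ without $y$ and this edge. If $G'$ has a cover of size at most $k-1$, then $V(G,k)\ge1+V(G',k-1)$.
\end{lemma}

\begin{IEEEproof}
We run an optimal algorithm for $(G,k)$ on an instance $x$ of $(G',k-1)$. Some test must contain $y$ or $v$, as otherwise the covers $x\cup\{y\}$ and $x\cup\{v\}$ are not distinguished. At the first such test, we declare a tested member of $\{y,v\}$ defective, and let the other member stand for the real item $v$. This gives a valid instance of $(G,k)$, and we need not perform that test.
\end{IEEEproof}

\begin{lemma}\label{restart}
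If $r=\min\{m,U\}\le k$, then
\[ V(G,k)\ge r+V(E_{U-r},k-r). \]
\end{lemma}

\begin{IEEEproof}
We run an optimal algorithm for $(G,k)$ using $U-r$ real items and $r$ dummy defectives, which we assign to vertices as we go. Let $F$ be the set of edges that contain no dummy. Tests containing a dummy are positive and are not performed. If a test contains no dummy but meets an edge of $F$, we assign a dummy to a vertex where they meet. Failing that, if it has more unassigned vertices than there are unused real items, we assign a dummy to one of them. Otherwise we fill it with real items and perform it.

These rules keep the edges of $F$ wholly unassigned, and keep at least $\min\{|F|,|\bigcup F|\}$ dummies unused. So every minimal cover of $F$ extends the assignment to a valid instance. The algorithm cannot stop while a dummy is unused: a nonempty $F$ has two minimal covers, and if $F$ is empty then any one unassigned vertex could have either status. Hence it identifies the real defectives, and at least $r$ tests are saved.
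\end{IEEEproof}

\smallskip

A \emph{position} is a triple $(G,k,\tau)$, where $\tau$ is the number of further tests the adversary hopes to force. Let $S$ be the first test of an optimal algorithm for $(G,k)$.

Suppose that no edge lies inside $S$, and consider making all of $S$ nondefective. The \emph{forced} vertices $y_1,\dots,y_f$ are those with $e\setminus S=\{y_i\}$ for some edge $e$. Give each edge containing a forced vertex to the first one it contains, and let $e_i\ge1$ be the number of edges given to $y_i$. Put
\[ d=\#\{i:e_i=1\},\qquad j=\#\{i:e_i\le2\}. \]
Let $G^\circ$ be obtained by deleting the forced vertices with their edges, and removing the vertices of $S$ from what is left. The adversary has the following moves.
\begin{itemize}
\item[P1.] If $|S|\ge2$: go to $(G+S,k,\tau-1)$.
\item[P2.] If $S=\{v\}$: delete $v$ and its edges, and reduce $k$ and $\tau$ by $1$.
\item[N1.] If $d=0$: go to $(G^\circ,k-f,\tau-1)$.
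\item[N2.] If $d\ge1$: go to $(G^\circ\sqcup E_{|S|},k-f,\tau-d)$.
\item[N3.] If $d=0$, $|S|\ge2$: go to $(G^\circ\sqcup E_1,k-f-1,\tau-2)$.
\item[N4.] If $d=0$, $|S|=3$: go to $((G^\circ\sqcup E_3)+S,k-f,\tau-1)$, where $E_3$ has vertex set $S$.
\end{itemize}

Provided the new position has a cover of the permitted size, \emph{no move increases $V(G,k)-\tau$}. For P1, P2 and N1 we simply answer the test. For N4 we answer positive, and reveal that the forced vertices are defective and that every old edge has a defective outside $S$. For N3 we do the same, shrink $S$ to a pair, reveal that the rest of $S$ is nondefective, and apply Lemma \ref{leaf}.

For N2 we do not use the test. We reveal that each $y_i$ with $e_i\ge2$ is defective. For each $y_i$ with $e_i=1$, we shrink its edge to a pair consisting of $y_i$ and a vertex of $S$. We shrink the remaining edges to avoid $S$, and apply Lemma \ref{leaf} $d$ times.

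Every move except N1 remains valid if the actual test merely contains $S$. If $S$ is an arbitrary set, then a move increases $V(G,k)-\tau$ by at most $1$.

\section{A weighted count}

\subsection{Parameters}

Let $\varrho=1.3247\ldots$ be the real root of $\varrho^3=\varrho+1$. Put $\omega=\ln\varrho$ and $\theta_0=\varrho^{-4}=\varrho-1$, and let
\[ c=\frac{6\omega}{\varrho^2(\varrho^4-1)}\approx0.46232,\quad u_-=\frac{\ln2-3\omega}{c}\approx-0.3254. \]
We define the following functions of $u\in[u_-,1]$:
\begin{gather*}
\mu=2+2u,\qquad \rho=3\omega+cu,\qquad \psi=6\omega(1-u),\\
\kappa=\tfrac1{20}\max\{u,0\}^2,\qquad \pi=1-\mathrm e^{\kappa-\rho},\\
\eta=\rho+\ln\pi,\qquad \lambda=2\eta+\kappa-\psi.
\end{gather*}
We then define $\theta$ and $\chi$ by
\begin{align*}
\lambda&=\mu\ln\theta-(\mu-1)\ln\theta_0,\\
\chi&=\mu\ln(1+\theta)-(\mu-1)\omega.
\end{align*}
From now on, $p=\theta/(1+\theta)$ and $q=1-p$. The subscripts $0$ and $-$ denote values at $u=0$ and $u=u_-$. At $u=0$ we have $\pi_0=\varrho^{-2}$ and $\eta=\chi=\omega$. At $u=u_-$ we have $\rho=\ln2$, $\eta=0$ and $\psi=-\lambda<2.24$. At $u=1$ we have $\psi=0$.

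Write $D$ for binary relative entropy in nats. The next lemma is proved in Section \ref{sec:num}.

\begin{lemma}\label{num}
The following hold on $[u_-,1]$.
\begin{enumerate}
\item[(a)] We have $0.12<p<0.42$, $\pi<0.72$,
\[ 0\le\kappa\le\eta\le\chi\le\rho,\qquad \rho-\kappa-\kappa/p\ge\ln2. \]
If $u\le0$, then $\chi+\psi/3\ge\rho$. If $u\ge1/4$, then $\chi$ and $\rho+\chi-\psi$ are both at least $20\kappa$.
\item[(b)] If $b,t\ge0$, $a\le m$, $2a-m\le3b+t$ and $3a-2m\le2b+t$, then $a\lambda+b\chi-m\eta+tu^2/4$ is convex in $u$.
\item[(c)] If $0\le y\le\pi_0$, then
\[ (\pi\mathrm e^\kappa)^{1/\mu}y^{1-1/\mu}+(1-\pi)^{1/\mu}(1-y)^{1-1/\mu}\le1. \]
\item[(d)] If $j\ge2$ is an integer and $0\le P\le1/((1+\theta)^2+j\theta)$, then $D(P\|1-\pi)$ is at least $P(j-1)\kappa$ for $u\le1/4$, and at least $P(j-21)\kappa$ for $u>1/4$.
\end{enumerate}
\end{lemma}

\subsection{Types and the potential}

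We order each edge at random. Edges of size $2$ inherit their order from a single uniformly random order of all $n$ items, while each larger edge has its own independent uniform order. Write $\sigma$ for this collection of orders.

Given a cover $x$, each edge is \emph{led} by its first defective. A \emph{leader} is a vertex that leads some edge. A vertex, defective or not, is \emph{free} if in every edge containing it, it comes after the vertex leading that edge. The \emph{type} of $(x,\sigma)$ is $(a,b)$, where $a\le m$ is the number of leaders and $b$ the number of free vertices.

Changing the status of free vertices does not change who leads any edge. So for fixed $\sigma$ the covers split into classes, and a class of type $(a,b)$ has $\sum\theta^{|x|}=\theta^a(1+\theta)^b$. Let $w(a,b)$ be the expected number of classes of type $(a,b)$. A type with $w(a,b)>0$ is \emph{admissible} if
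\begin{gather}
2a-m\le3b+\epsilon n,\qquad 3a-2m\le2b+\epsilon n,\label{adm1}\\
a+p_-b\le k.\label{adm2}
\end{gather}
Let $Z=\sum\theta_0^{|x|}$, summed over covers of all sizes, and put
\begin{multline*}
g(u;a,b)=\mu\ln\big(\theta^a(1+\theta)^b\big)-(\mu-1)\ln Z\\
{}+k\psi-m\eta-\tau\rho+\epsilon nu^2.
\end{multline*}
This is $a\lambda+b\chi-m\eta+\epsilon nu^2$ plus an affine function of $u$. By Lemma \ref{num}(b), $g-\epsilon nu^2/2$ is convex for every admissible type.

Let $I$ be either $[u_-,0]$ or $[u_-,1]$, and put $\delta=n^{-1/10}$. We define
\begin{align*}
\phi(a,b)&=\min_{u\in I}\,g(u;a,b)/\mu(u),\\
\Phi&=\max_{z\in\mathbb Z^2}\ln\sum w(a,b)\,\mathrm e^{\phi(a,b)-\delta\|(a,b)-z\|_1},
\end{align*}
where the sum is over admissible types. We call $\Phi$ the \emph{potential} of the position.

Fix a maximising $z$, and call the admissible types within distance $n^{1/5}$ of $z$ the \emph{window}. Each type has $w\mathrm e^\phi\le\mathrm e^\Phi$, since we could take $z$ to be that type. So types outside the window, or within $O(1)$ of its edge, contribute a fraction $o(1)$ of the sum.

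Pick a type in the window, and let $u$ attain its minimum. We call $u$ the \emph{current parameter}. For that type, $g-\phi\mu$ is strongly convex and nonnegative on $I$, and vanishes at $u$. Hence $g/\mu$ exceeds its minimum by at least $\epsilon n(u'-u)^2/8$ at any $u'\in I$. Changing each of $a,b,m,k,\tau,\ln Z$ by $O(n^{1/5})$ adds an $O(n^{1/5})$-Lipschitz function to $g/\mu$. After any such change, therefore,
\begin{equation}\label{smooth}
\phi(a,b)=g(u;a,b)/\mu(u)+O(n^{-3/5}).
\end{equation}

Evaluate all functions at the current parameter. Let $\nu$ be the distribution on pairs $(x,\sigma)$ with type in the window that is proportional to $\mathbb P(\sigma)\theta^{|x|}\mathrm e^{-\delta\|(a,b)-z\|_1}$, and let $W$ be its normalising constant. By \eqref{smooth},
\begin{multline}\label{pot}
\mu\Phi=\mu\ln W-(\mu-1)\ln Z\\
{}+k\psi-m\eta-\tau\rho+\epsilon nu^2+o(1).
\end{multline}

A \emph{local change} alters $O(1)$ statuses in $x$ and makes $O(1)$ transpositions in $\sigma$, so it changes the type by $O(1)$. Outside a set of $\nu$-probability $o(1)$, a local change that leads to an admissible type and adds $i$ defectives multiplies $\nu$ by $(1+o(1))\theta^i$.

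\subsection{The boundary of the admissible types}

Call a position \emph{terminal} if some type in the window has $a+p_-b\ge k-\epsilon n$.

\begin{lemma}\label{terminal}
In a terminal position with $\Phi\ge-o(n)$, we have $V(G,k)\ge\tau-5\epsilon n$.
\end{lemma}

\begin{IEEEproof}
Take the type in the window with the largest term, so that $\ln w+\phi\ge-o(n)$. Let $N$ be the number of covers of size $s=a+\lfloor p_-b\rfloor$, and note that $0\le k-s\le\epsilon n+o(n)$. At $u=u_-$,
\[ N\theta^s\ge w\tbinom b{s-a}\theta^s\ge n^{-O(1)}w\,\theta^a(1+\theta)^b, \]
and $Z\ge N\theta_0^s$. Substituting these in $\mu\ln w+g(u_-;a,b)\ge-o(n)$ gives
\[ \ln N\ge\tau\ln2+\lambda_-(k-s)-\epsilon n-o(n). \]
The claim follows from the counting bound $V\ge\log_2N$.
\end{IEEEproof}

\smallskip

The other two constraints never bind.

\begin{lemma}\label{interior}
In a nonterminal position, each type in the window has $2a-m\le3b+o(n)$ and $3a-2m\le2b+o(n)$.
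\end{lemma}

\begin{IEEEproof}
It is enough to prove these in expectation under $\nu$. We share out each edge as follows. If it has a second defective, and that vertex is a leader, then its first two defectives get $1/2$ each. Otherwise its first defective gets $1$. Writing $s(y)$ for the total share of $y$,
\[ \alpha a-\beta m=\sum_{\text{leaders }y}\big(\alpha-\beta s(y)\big). \]
Take $(\alpha,\beta)=(2,1)$ or $(3,2)$. If the term for $y$ is positive, then at most one edge gives $y$ a whole share. We then make $y$ free by the following local change.
\begin{enumerate}
\item If $y$ is the only defective in an edge, make a uniformly random other vertex of that edge defective.
\item In each edge of size at least $3$ that $y$ now leads, exchange $y$ with the second defective.
\item If $y$ leads an edge of size $2$, exchange $y$, in the order of all items, with the last of its neighbours along edges of size $2$.
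\end{enumerate}
Each vertex that takes over an edge was already a leader, with at most one exception, which comes from the edge that gave $y$ a whole share. Only this exceptional vertex can cease to be free. Since $y$ turns from a leader into a free vertex, $a$ does not increase and $b$ does not decrease. So \eqref{adm1} is preserved, and \eqref{adm2} holds because the position is nonterminal.

Now fix an outcome of this change, and let $r$ be the number of edges in which $y$ is the second defective. Originally $y$ was first or second in each of these edges. So $s(y)\ge r/2$, and $s(y)\ge(r+1)/2$ if step 1 was used.

Steps 2 and 3 can be undone in at most $2^r$ ways, including doing nothing, and in at most $3$ ways if $r=2$ and both edges have size $2$. If step 1 was not used, then doing nothing is excluded. If it was used, there are at most $r$ choices for its edge, an edge of size at least $3$ carries a probability of at most $1/2$, and the original pair has $1/\theta$ times the weight of the outcome.

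A free vertex is defective with probability $p$, and $p/\theta=q$. So the expected positive part of the term for $y$ is at most $C\,\nu(y\text{ free})+o(1)$, where $C$ is the largest entry in the appropriate row below.
\[
\begin{array}{c|ccc}
(\alpha,\beta)&r=1&r=2&r=3\\\hline
(2,1)&\frac32p+2q&3p+3q&\frac72p\\
(3,2)&2p+2q&3p&0
\end{array}
\]
Larger $r$ contribute nothing. As $p<1/2$, we get $C=3$ and $C=2$ respectively. Summing over $y$ finishes the proof.
\end{IEEEproof}

\smallskip

Thus, in a nonterminal position, every local change from the window leads to an admissible type. This remains so if $k$ and $m$ also change by $O(1)$.

\section{Worst-case analysis}

\subsection{One move}

Put $X=(U+3k)/2-m-\tau$. This measures the slack against the cost of testing in pairs.

\begin{lemma}\label{step}
In a nonterminal position, for any nonempty $S$, there is a move that decreases $\Phi$ by at most $o(1)$. It is either a move for $S$, or a move other than N1 for a subset of $S$. If the current parameter is $0$, it can be chosen not to decrease $X$.
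\end{lemma}

\begin{IEEEproof}
Each move restricts the covers to an event: that $S$ contains a defective (P moves), or that it does not (N moves). It then deletes vertices of known status, and may add isolated vertices or an isolated triple. Let $P$ be the probability of the event under $\nu$, and let $P_0$ be its probability when all covers are weighted by $\theta_0^{|x|}$.

Only $O(1)$ edges are affected. Keeping the same orders on the other edges, types change by $O(1)$ and so remain admissible. Also $\ln Z$ changes by $O(1)$, because any cover can be moved into a nonempty such event by a local change. Using the same $z$ in the new position, \eqref{smooth} and \eqref{pot} show that $\mu\Phi$, with $\mu$ held fixed, increases by at least $\Gamma-o(1)$, where
\[ \Gamma=\mu\ln P-(\mu-1)\ln P_0+r. \]
We call $\Gamma$ the \emph{gain}. The \emph{reward} $r$ is the sum of:
\begin{itemize}
\item $\rho$ for each unit removed from $\tau$;
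\item $\eta$ for each edge deleted, and $-\eta$ for each edge added;
\item $\chi$ for each isolated vertex added;
\item $-\lambda-\psi=-2\eta-\kappa$ for each defective deleted together with a unit of $k$, and $-\psi$ for any other unit of $k$.
\end{itemize}
We use N4 only at $u=0$. There the isolated triple and its edge contribute $\ln(\varrho^3-1)-\eta=0$.

So P1 has reward $-\ln\pi$, and P2 has reward $\rho-\kappa+(\deg v-2)\eta$. By Lemma \ref{num}(a), the rewards of the N moves are at least
\begin{align*}
&\rho-j\kappa&&\text{for N1 and N4,}\\
&\rho-j\kappa+(|S|-1)\chi&&\text{for N2,}\\
&\rho-j\kappa+(\rho+\chi-\psi)&&\text{for N3.}
\end{align*}
Note that $\rho-\kappa=-\ln(1-\pi)$.

From here on, $P$ and $P_0$ refer to the event that $S$ has no defective. Take an N move with reward $r_{\rm N}$ and a P move with reward $r_{\rm P}$. Averaging their gains with weights $P$ and $1-P$, and dropping the nonnegative term $(\mu-1)D(P\|P_0)$, shows that one of them has gain at least
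\begin{equation}\label{avg}
P(\ln P+r_{\rm N})+(1-P)\big(\ln(1-P)+r_{\rm P}\big).
\end{equation}
If $P=0$, this refers to the P move.

We next bound $P$ for $|S|\le30$, omitting $o(1)$ errors. Making subsets of $S$ defective shows that the covers containing all forced vertices have probability at least $(1+\theta)^{|S|}P$. Now take $y_i$ with $e_i\le2$. One of its edges meets $S$, at $v$ say. We construct covers in which $y_i$ is the only nondefective forced vertex.
\begin{itemize}
\item If $y_i$ was given no other edge, or its other edge meets $S$, we replace $y_i$ by at most two vertices of $S$. This gives probability at least $\theta P$.
\item Otherwise, take another vertex of its other edge. This is defective with conditional probability at least $p$, and then we can replace $y_i$ by $v$. This gives $pP$. If $|S|\ge2$, optionally adding a second vertex of $S$ raises this to $p(1+\theta)P=\theta P$.
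\end{itemize}
These events are disjoint, so
\begin{equation}\label{prob}
P\le\frac1{(1+\theta)^2+j\theta}\ \text{ if }|S|\ge2,\qquad jP\le\frac1p\ \text{ if }|S|=1.
\end{equation}
There are now five cases.

\emph{Case 1: $|S|>30$.} We use P1 on $30$ of its vertices. The gain is at least $4\ln(1-q^{30})-\ln\pi-o(1)$, which is positive.

\emph{Case 2: $2\le|S|\le30$.} We compare P1 with N2 if $d\ge1$. If $d=0$, we compare it with N1 for $u\le1/4$ and with N3 for $u>1/4$. Then \eqref{avg} is at least $D(P\|1-\pi)-P(j-1)\kappa$, with an extra $20P\kappa$ if $u>1/4$. This is nonnegative for $j\le1$, and is at least $-o(1)$ for $j\ge2$ by \eqref{prob} and Lemma \ref{num}(d).

\emph{Case 3: $S$ is one isolated vertex.} Move N1 has gain $\rho-\chi\ge0$.

\emph{Case 4: $S$ is one vertex of degree at least $2$.} We compare P2 with N1 or N2. By \eqref{prob}, \eqref{avg} is at least $\rho-\kappa-\ln2-\kappa/p-o(1)\ge-o(1)$.

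\emph{Case 5: $S=\{v\}$ with $v$ of degree $1$.} Here $j\le1$, so $r_{\rm N}\ge-\ln(1-\pi)$, while $r_{\rm P}=-\ln(\pi\mathrm e^\kappa)$. Under the weights $\theta_0^{|x|}$, the odds that $v$ is defective equal $\theta_0$ divided by the probability that another vertex of its edge is defective, given that $v$ is. That probability is at least $p_0$. So the odds are at most $\varrho$, and $y=1-P_0\le\pi_0$. If both gains were negative, then $1-P$ and $P$ would be strictly smaller than the two terms in Lemma \ref{num}(c). This is impossible.

Finally, suppose $u=0$, so that $\kappa=0$. If $|S|\ge3$, we first shrink $S$ to three vertices, and compare P1 with N2 or N4. Then \eqref{avg} is at least $D(P\|1-\pi)\ge0$. So we only need P1, P2 on a vertex of positive degree, N1 with $|S|\le2$, N2 and N4. Since $\sum_ie_i\ge2f-d$, none of these decreases $X$.
\end{IEEEproof}

\subsection{The two phases}

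\begin{IEEEproof}[Proof of Proposition \ref{prop}]
Suppose the claim fails for arbitrarily large $n$, and start from $(E_n,\lceil n/3\rceil+L,n)$.

To \emph{make a move}, we apply Lemma \ref{step} to the first test of an optimal algorithm, unless some vertex $v$ has degree $\Delta$, in which case we apply it to $\{v\}$. This keeps all degrees at most $\Delta$. Each move reduces $\tau$ and creates at most $30$ incidences between vertices and edges. So the first $n$ moves include at most $30n/\Delta\le\epsilon n$ of the exceptional kind, and throughout we have
\begin{equation}\label{inv}
V(G,k)\le\tau-6\epsilon n.
\end{equation}
In particular $\tau\ge6\epsilon n$, and there are fewer than $n$ moves. We reach a contradiction by showing that play can always continue.

In the \emph{first phase} we take $I=[u_-,0]$, and maintain $U\ge\tau$ and $X\ge L$. Both hold at the start.

Whenever $U-\tau\le L$, including at the start, we \emph{restart} as follows. If $k<U$, then $X\ge L$ gives $m\le(3k-U)/2<k$. So in all cases $r=\min\{m,U\}\le k$, and Lemma \ref{restart} lets us pass to $(E_{U-r},k-r,\tau-r)$. This preserves \eqref{inv} and $U-\tau$, and does not decrease $X$.

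While $G$ is edgeless and $U-\tau\le L$, we have $3k\ge U>0$, so the algorithm must make a test. We answer a single item with N1, and a larger pool with N3. Neither decreases $X$. The first preserves $U-\tau$ and the second increases it by $1$. The restart ends when $U-\tau=L+1$, and then $3k\ge U-2$. The only type is now $(0,U)$. It is admissible, and
\[ g(u;0,U)\ge U(\chi+\psi/3-\rho)-O(1)\ge-O(1) \]
for $u\le0$, by Lemma \ref{num}(a). So $\Phi\ge-O(1)$ after every restart.

Between restarts, as long as the current parameter is $0$, we make moves that do not decrease $X$. A move reduces $U$ by at most $L$, so $U\ge\tau$ is preserved.

If the current parameter is ever negative, we enter the \emph{second phase}, in which $I=[u_-,1]$. By convexity of $g-\phi\mu$, the current parameter also attains the minimum over this larger interval. So, by \eqref{smooth}, $\Phi$ falls by only $o(1)$. From then on we make moves with no restarts and no regard to $X$.

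Outside restarts we therefore always have $\Phi\ge-o(n)$. By Lemma \ref{terminal} and \eqref{inv}, no such position is terminal. So we can make a move unless $V(G,k)=0$.

Suppose that $V(G,k)=0$. As the position is nonterminal, there is a cover of size less than $k$. If $U>0$, then adding a vertex to it, or removing one if it contains every vertex, gives a second cover of size at most $k$. Hence $U=0$. This is impossible in the first phase, where $U\ge\tau>0$. In the second phase it gives
\[ \Phi\le g(1;0,0)/4=\big(\epsilon n-\tau\rho(1)\big)/4\le-\epsilon n, \]
since $\psi(1)=0$ and $\rho(1)>1$. This contradicts $\Phi\ge-o(n)$.
\end{IEEEproof}

\subsection{Removing the error term}\label{sec:finish}

The last two steps are known, and we include short proofs for completeness. The first is a version of an inequality of Du and Hwang \cite{DH}. The second is due to Hwang, Song and Du \cite{HSD}. Edges and degrees are now unrestricted.

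\begin{lemma}\label{known}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If $V(E_n,k)<n$, then $V(E_n,k)\ge2+V(E_{n-1},k-1)$.
\item[(b)] If $k<n$, then $V(E_n,k)\le M(k,n)+1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) If the first test has at least two items, use N3. Otherwise $V(E_{n-1},k)\le V(E_n,k)-1<n-1$. By induction on $n$,
\[ V(E_n,k)\ge3+V(E_{n-2},k-1)\ge2+V(E_{n-1},k-1). \]

(b) Let $V_=$ be the analogue of $V$ for covers of size exactly $k$. We show that $V(G,k)\le V_=(G,k)+1$ whenever $U>k$, by induction on $V_=$. If $V_=(G,k)=0$, there is no smaller cover, so $V(G,k)=0$.

Otherwise, make the first test $S$ of an optimal algorithm for the exact problem, both of whose outcomes are possible. Induction deals with each outcome, except a negative outcome that leaves exactly $k$ vertices. In that case, suppose $i$ of these $k$ vertices are not forced, so that $i$ more tests suffice. Replacing any one of them by a fixed vertex of $S$ gives a cover of $G+S$ of size $k$. Telling these covers apart takes $i-1$ tests. So $i\le V_=(G+S,k)+1\le V_=(G,k)$, as required.
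\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
As $V(E_n,k)$ is nondecreasing in both $n$ and $k$, Proposition \ref{prop} gives
\begin{equation}\label{asym}
V(E_n,k)=n-o(n)\quad\text{whenever }k\ge n/3-o(n).
\end{equation}
With Lemma \ref{known}(b), this proves the second claim.

Now suppose that $k\ge(1/3+\epsilon)n$ and $V(E_n,k)<n$. Applying Lemma \ref{known}(a) $i=\lfloor\epsilon n\rfloor$ times gives $V(E_{n-i},k-i)<(n-i)-i$. Since $k-i\ge n/3$, this contradicts \eqref{asym} for large $n$. So $V(E_n,k)=n$, and Lemma \ref{known}(b) gives $M(k,n)\ge n-1$.
\end{IEEEproof}

\section{Checking the parameters}\label{sec:num}

It remains to prove Lemma \ref{num}. Monotonicity and convexity reduce this to evaluating the functions at $u_-$ and at the seven points of Table \ref{tab}.

All the functions are continuously differentiable, and $c$ was chosen so that $\eta'(0)=\chi'(0)=c/\pi_0>0.811$. Put $r=(1-\pi)/\pi$, $\ell=\ln(\theta/\theta_0)$, and
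\begin{align*}
h&=-\eta''=r(1+r)(c-\kappa')^2+r\kappa'',\\
Q&=\mu^2\ell'=\mu\lambda'-2(\lambda-\lambda_0).
\end{align*}
On each side of $0$,
\[ \lambda''=\kappa''-2h,\quad Q'=\mu\lambda'',\quad \chi''=pqQ^2/\mu^3+p\lambda''. \]
On $[0,1]$, both $r$ and $c-\kappa'$ are positive, decreasing and convex. Hence so is $h$, and $h>0.1$ by Table \ref{tab}. So $Q$ is decreasing on all of $[u_-,1]$. As $Q(1)>0$, it follows that $\theta$ and $p$ are increasing. At $u_-$ we have $\mu>1.349$, $p>0.124$, $Q<7$ and $h<0.43$.

\begin{table}[t]
\caption{Parameter values, each to within $10^{-4}$. The entries for $h$ and $J'$ at $0$ are limits from the right.}\label{tab}
\centering
\begin{tabular}{c|cccccc}
$u$&$\pi$&$p$&$h$&$Q$&$J$&$J'$\\\hline
$0$&.5698&.2451&.3586&6.6196&&.0696\\
$1/8$&.5937&.2803&.3017&6.4717&.0750&.0632\\
$1/4$&.6156&.3099&.2564&6.3364&.0698&.0582\\
$3/8$&.6358&.3348&.2199&6.2135&.0653&.0543\\
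$1/2$&.6543&.3559&.1901&6.1026&.0611&.0512\\
$3/4$&.6872&.3893&.1449&5.9149&.0539&.0466\\
$1$&.7152&.4144&.1129&5.7692&.0479&.0433
\end{tabular}
\end{table}

\begin{IEEEproof}[Proof of Lemma \ref{num}]
We begin with (b). The second derivative of $a\lambda+b\chi-m\eta$ is
\[ b\,pqQ^2/\mu^3-(2h-\kappa'')(a+pb)+hm. \]
For $u<0$, we have $2ha-hm\le3hb+ht$. For $u>0$, the quantity $(2h-0.1)a-hm$ equals both
\begin{gather*}
(h-0.2)(2a-m)+0.1(3a-2m)\quad\text{and}\\
(h-0.1)(3a-2m)+(0.2-h)(a-m),
\end{gather*}
and we use whichever has nonnegative coefficients. So the second derivative is at least $b(pqQ^2/\mu^3-K)-t/2$, where $K=h(3+2p)$ for $u<0$, and
\[ K=\max\{3h-0.4,\,2h-0.2\}+2p(h-0.05) \]
for $u>0$. We must show that $pqQ^2/\mu^3\ge K$.

As $u\uparrow0$, the two sides tend to $1.013\ldots$ and $0.988\ldots$. For $u<0$, the logarithmic derivative of the left side is at most
\[ (1-2p)Q/\mu^2-6/\mu\le5.32/\mu^2-6/\mu<-1.5, \]
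while that of $K$ is at least $h'/h=-c(1+2r)\ge-3c>-1.4$. So the inequality holds for $u<0$.

For $u>0$, consider an interval between consecutive rows of Table \ref{tab}. Replacing $p$ by its value at the right end makes $K$ larger and convex, so $K$ lies below the resulting chord. Maximising this linear function times $\mu^3$ bounds $\mu^3K$ from above. Taking $pq$ at the left end and $Q$ at the right end bounds $pqQ^2$ from below. On the six intervals in order, the results are
\[
\begin{array}{c|cccccc}
\mu^3K\le&7.37&7.80&7.99&7.93&7.88&7.23\\
pqQ^2\ge&7.74&8.09&8.25&8.29&8.01&7.91
\end{array}
\]
which proves (b).

For (a), taking $a=m=t=0$ in (b) shows that $\chi$ is convex. Since $\eta$ is concave and touches $\chi$ at $0$, we have $\eta\le\chi$. The inequality $\chi\le\rho$ need only be checked at the ends, where $\chi_-<0.09$ and $\chi(1)<1.298<1.305<\rho(1)$. Next, $\eta\ge0$ everywhere and $\eta\ge\omega>\kappa$ for $u\ge0$. For $u\ge0$ we also have $\rho-\kappa-\ln2\ge0.15+0.41u\ge\kappa/p$.

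The convex function $\chi+\psi/3-\rho$ vanishes at $0$ with negative slope, so it is nonnegative for $u\le0$. Finally, $\chi\ge\omega+0.811u$ gives $\rho+\chi-\psi\ge2.96u-0.563$. Both of these lower bounds exceed $u^2=20\kappa$ on $[1/4,1]$.

For $u\le0$, (c) is H\"older's inequality. For $u>0$, its left side increases with $y$ on $[0,\pi_0]$, so we may take $y=\pi_0$. It is then $\mathbb E\,\mathrm e^{Y/\mu}$, where $Y$ equals $\ln(\pi\mathrm e^\kappa/\pi_0)$ with probability $\pi_0$, and $\ln((1-\pi)/(1-\pi_0))$ otherwise. This variable has mean $\pi_0\kappa-D(\pi_0\|\pi)$ and range $\eta-\omega$. By Hoeffding's lemma, it suffices that $J\ge J'$, where
\[ J=\frac{D(\pi_0\|\pi)}{u^2},\qquad J'=\frac{\pi_0}{20}+\frac{(\eta-\omega)^2}{8\mu u^2}. \]
Here $J'$ is decreasing, because $\eta$ is concave. So is $J$: as a function of $\beta=cu-\kappa$, the divergence vanishes to second order at $0$ and has decreasing second derivative $\pi_0(1-\pi)/\pi^2$, while $\beta/u$ is decreasing. In Table \ref{tab}, each value of $J$ exceeds the value of $J'$ in the row above. This proves (c).

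Part (d) is trivial for $u\le0$. For $0<u\le1/4$, we have $1-\pi\ge0.43-0.2u$, and concavity of $\ell$ gives $\theta\ge\theta_0(1+1.29u)$.
\begin{itemize}
\item If $j=2$, then $P\le0.416-0.28u$, so $1-\pi-P\ge u/8$. Pinsker's inequality gives $D(P\|1-\pi)\ge u^2/32\ge P\kappa$.
\item If $j\ge3$, then $P\le0.367-0.26u$, so $1-\pi-P\ge0.3u$. This gives $D(P\|1-\pi)\ge0.18u^2\ge\kappa/\theta\ge Pj\kappa$.
\end{itemize}
For $u>1/4$, we may assume that $j\ge22$. Then $\theta\ge0.449$, $P\le0.084$ and $1-\pi\ge0.284$, so $D(P\|1-\pi)>0.12>\kappa/\theta\ge Pj\kappa$.
\end{IEEEproof}

\begin{thebibliography}{13}

\bibitem{dorfman} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, 1943.

\bibitem{survey} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: an information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, 2019.

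\bibitem{ungar} P.~Ungar, ``The cutoff point for group testing,'' \emph{Comm. Pure Appl. Math.}, vol.~13, 1960.

\bibitem{HHW} M.~C. Hu, F.~K. Hwang, and J.~K. Wang, ``A boundary problem for group testing,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~2, 1981.

\bibitem{DH} D.-Z. Du and F.~K. Hwang, ``Minimizing a combinatorial function,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, 1982.

\bibitem{LLW} M.-G. Leu, C.-Y. Lin, and S.-Y. Weng, ``Note on a conjecture for group testing,'' \emph{Ars Combin.}, vol.~64, 2002.

\bibitem{RC} L.~Riccio and C.~J. Colbourn, ``Sharper bounds in adaptive group testing,'' \emph{Taiwanese J. Math.}, vol.~4, 2000.

\bibitem{ST} R.~Scheidweiler and E.~Triesch, ``Upper and lower bounds for competitive group testing,'' arXiv:2012.02630, 2020.

\bibitem{FKW} P.~Fischer, N.~Klasner, and I.~Wegener, ``On the cut-off point for combinatorial group testing,'' \emph{Discrete Appl. Math.}, vol.~91, 1999.

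\bibitem{aldridge} M.~Aldridge, ``Rates of adaptive group testing in the linear regime,'' arXiv:1901.09687, 2019.

\bibitem{debonis} A.~De~Bonis, ``Constraining the number of positive responses in adaptive, non-adaptive, and two-stage group testing,'' \emph{J. Comb. Optim.}, vol.~32, 2016.

\bibitem{allemann} A.~Allemann, ``An efficient algorithm for combinatorial group testing,'' in \emph{Information Theory, Combinatorics, and Search Theory}, Lecture Notes in Computer Science, vol.~7777, Springer, 2013.

\bibitem{HSD} F.~K. Hwang, T.~T. Song, and D.-Z. Du, ``Hypergeometric and generalized hypergeometric group testing,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~2, 1981.

\end{thebibliography}

\end{document}
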